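# How Large Is the Large-Prompt Regime? Softmax as Norm-Constrained Linear Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** On Gaussian prompts, a softmax attention layer trains like a linear one once the prompt length $L$ is large enough. We determine how large $L$ must be in terms of the dimension $d$, and what happens on shorter prompts. For in-context linear regression with anisotropic covariates and $L\gg d$, we prove that softmax attention follows the gradient flow of linear attention *constrained to a ball* of explicit radius. The constraint becomes inactive at a sharp threshold, which is $\ln L\sim\sqrt d/2$ for isotropic covariates. Far below it, and in particular for polynomially long prompts, softmax attention still learns the task, but by a different route: it travels along the regularization path of ridge regression, at an explicit speed. Prompts of length linear in $d$ therefore suffice for learning, although the equivalence of the two dynamics requires length $e^{\Theta(\sqrt d)}$.

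## 1 Introduction

Linear attention is a standard surrogate for softmax attention. Boursier and Boyer (2026) justified it for Gaussian tokens. The two layers coincide on infinite prompts, and their gradient flows stay close on long finite ones. Combined with the analysis of Zhang et al. (2024), this shows that softmax attention learns in-context linear regression with anisotropic covariates, provided that $L$ exceeds an unspecified length.

That argument keeps the dimension fixed. At the weights learned by linear attention, however, the attention scores have standard deviation of order $d^{1/4}$. A softmax over such scores averages over many tokens only if the prompt is enormous. This leads to the following question.

> How long must the prompt be for softmax attention to train like linear attention, and what does it train like before that?

**Contributions.** We study the model, initialization and gradient flow of Boursier and Boyer as $d\to\infty$.

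- **A finite prompt acts as a norm constraint.** Uniformly in time, the learned matrix and the risk follow linear attention trained under the constraint that the scores have standard deviation at most
$$
\rho=\begin{cases}\sqrt{\ln (L/d)}&\text{if } L\le d^3,\\[2pt] \sqrt{2\ln (Ld)}-\sqrt{2\ln d}&\text{if } L\ge d^3.\end{cases}\tag{1}
$$
- **A sharp threshold for the large-prompt regime.** For isotropic covariates, the softmax and linear trajectories agree if $L\ge e^{(1+\varepsilon)\sqrt d/2}$ and separate if $L\le e^{(1-\varepsilon)\sqrt d/2}$. We also identify the threshold for anisotropic covariates. Dividing the scores by $\sqrt d$ lowers the required length to $d^{1+\varepsilon}$.
- **Below the threshold, softmax attention follows the ridge path.** When $d\ll L=e^{o(\sqrt d)}$, the learned matrix is $(\Sigma+\lambda(t)I)^{-1}$, where $\lambda(t)$ decreases explicitly from $\infty$ to $0$. This gives the whole learning curve, and a convergence guarantee with prompts of length $O(d)$.

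**Related works.** The linearity of attention on Gaussian measures appears in Castin et al. (2025). Bohbot et al. (2026) and Yang (2026) sharpen the concentration toward this limit. Yang also shows that the output is clipped when the scores reach the scale $\sqrt{2\ln L}$. These results concern prescribed weights in fixed dimension. The infinite-prompt approach has since been applied to other tasks (Maulen-Soto and Boyer, 2026; Gabet et al., 2026).

The closest work on high-dimensional training is Chen et al. (2024). It covers multi-head softmax attention with $L$ proportional to $d$, for isotropic covariates. That paper and He et al. (2025) identify a variance term proportional to $e^{s}/L$, where $s$ is the variance of the scores. Chen et al. also use the separation of time scales between attention and value weights. We borrow both ideas. Our argument is variational, which removes the isotropy assumption and reaches the range $L\gg d^3$, where the approximation $e^s/L$ no longer gives the right radius.

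A softmax over Gaussian scores is the random energy model of Derrida (1981), a link used for transformers by Giorlandino and Goldt (2025). The exponent in Lemma A.1 is familiar in physics under the name of pre-freezing (Fyodorov, 2009). We prove the non-asymptotic bounds and the derivative estimate that we need.

**Outline.** Section 2 sets up the model. Section 3 shows that a finite prompt acts as a constraint. Section 4 derives the training dynamics and the threshold, and Section 5 describes the ridge path. Full proofs are in the appendix.

## 2 In-context linear regression in high dimension

An attention layer maps a measure $\mu$ and a query $z$ to
$$
T^{U,V}[\mu](z)=\frac{\int e^{z'^\top Uz}\,Vz'\,\mathrm d\mu(z')}{\int e^{z'^\top Uz}\,\mathrm d\mu(z')}.
$$
Let $w\sim\mathcal N(0,I_d)$ and $x_1,\dots,x_L,x_{\rm q}\sim\mathcal N(0,\Sigma)$ be independent. The prompt is the empirical measure $\hat\mu_L$ of the tokens $(x_k,w^\top x_k)$. The label $w^\top x_{\rm q}$ is predicted by the last coordinate of $T^{U,V}[\hat\mu_L]((x_{\rm q},0))$.

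The risk $\mathcal R_L$ is half the mean squared error. The risk $\mathcal R_\infty$ is obtained by replacing $\hat\mu_L$ with the law of the tokens given $w$. We write $\|\cdot\|$ for Euclidean and Frobenius norms, and $\langle X,X'\rangle_\Sigma=\operatorname{tr}(X^\top\Sigma X')$.

**Assumption 2.1.** We consider a sequence of problems with $d\to\infty$ and $L/d\to\infty$. For a fixed $K\ge1$, the eigenvalues of $\Sigma$ lie in $[1/K,K]$, and
$$
U(0)=\alpha\begin{pmatrix}\Theta\Theta^\top&0\\0&0\end{pmatrix},\qquad V(0)=\alpha\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad \|\Theta\Theta^\top\|=1,\qquad d^{-K}\le\alpha\le Kd^{-1/4}.
$$

Apart from the lower bound on $\alpha$, this is the initialization of Zhang et al. and of Boursier and Boyer. The assumption is in force throughout, and statements are meant for $d$ large enough. Constants $c,C>0$ may depend on $K$ and on the fixed parameters of a statement.

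The symmetry $w\mapsto-w$ keeps the off-diagonal blocks of $U$ and $V$ at zero under gradient flow. Only the upper left block $A$ of $U$ and the last diagonal entry $v$ of $V$ move. Set
$$
\theta=(A,v),\qquad B=\Sigma^{1/2}A\Sigma^{1/2},\qquad W=vA.
$$
The scores $x_k^\top Ax_{\rm q}$ have standard deviation $\|B\|$. Denoting their softmax by $(p_k)$ and averaging over $w$,
$$
\mathcal R_L(\theta)=\tfrac12\,\mathbb E\Big\|v\sum_kp_kx_k-x_{\rm q}\Big\|^2,\qquad \mathcal R_\infty(\theta)=\tfrac12\|vB-I\|_\Sigma^2 .
$$
The second expression is the risk of linear attention on infinite prompts, which predicts $w^\top\Sigma Wx_{\rm q}$. It depends only on $W$ and vanishes at $W=\Sigma^{-1}$. The null predictor has risk $\mathcal R_0=\frac12\operatorname{tr}\Sigma\asymp d$. We denote by $\theta_L(t)$ and $\theta_\infty(t)$ the gradient flows of the two risks.

The difference between the risks has an exact expression. For a softmax $p$ of $L$ independent $\mathcal N(0,s)$ scores, let $N_j=\sum_kp_k^j$ and
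$$
Y(s)=\mathbb E N_2,\qquad \chi(s)=\mathbb E\,[6N_2^2-6N_3-N_2].
$$
Thus $1/Y$ is an effective number of attended tokens.

**Lemma 2.2.** *Let $q\sim\mathcal N(0,I_d)$, $s=\|Bq\|^2$ and $\bar Y=\mathbb E\,Y(s)$. Then $\mathcal R_L=\mathcal R_\infty+P+S$, where*
$$
P=\tfrac12v^2\,\bar Y\operatorname{tr}\Sigma,\qquad S=\mathbb E\Big[vY(s)\,q^\top\Sigma Bq+\tfrac12v^2\chi(s)\,q^\top B^\top\Sigma Bq\Big].
$$

## 3 Finite prompts as a norm constraint

The main correction is $P$. It switches on abruptly when $Y$ reaches the order $1/d$, which happens at the radius $\rho$ of (1). Note that $\rho\to\infty$ and $\rho\le\beta_L:=\sqrt{2\ln L}$.

**Proposition 3.1 (Inside the ball).** *Fix $\varepsilon\in(0,\frac12]$. If $\|B\|\le(1-\varepsilon)\rho$ and $\|B\|_{\rm op}\le1/\ln d$, then $d\,\mathbb E[sY(s)]\le e^{-c\rho^2}$ and*
$$
|\mathcal R_L-\mathcal R_\infty|+\|\nabla_A(\mathcal R_L-\mathcal R_\infty)\|\le e^{-c\rho^2}(|v|+v^2),\qquad |\partial_v(\mathcal R_L-\mathcal R_\infty)|\le e^{-c\rho^2}(|v|+\|B\|).
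$$

Near the boundary, the two gradients are not close. Their difference behaves like the reaction of a wall. To state this, we rescale:
$$
a=\frac A\rho,\qquad b=\frac B\rho,\qquad u=\frac{\rho v}{\sqrt d},\qquad J=\frac{I}{\sqrt d},\qquad \mathcal F_L=\frac{\mathcal R_L}d,\qquad \mathcal F_\infty=\frac{\mathcal R_\infty}{d}=\tfrac12\|ub-J\|_\Sigma^2 .
$$
The strength of the reaction is measured by $\Lambda=v^2d^{-1}\operatorname{tr}\Sigma\cdot\mathbb E[sY'(s)]\ge0$.

Fix $M\ge1$ and $\varepsilon\in(0,\frac12]$. Call $\theta$ *admissible* if $\mathcal R_L(\theta)\le\mathcal R_0$, $v\ge\rho/M$ and $u\le M$. Call $b'$ a *test matrix* if $\|b'\|\le1-\varepsilon$ and $\|b'\|_{\rm op}\le M/\sqrt d$.

**Proposition 3.2 (Variational inequality).** *Assume $\ln L=O(\sqrt d)$. Uniformly over admissible $\theta$ and test matrices $b'$:*

1. $\|ub\|\le u+o(1)$;
2. $0\le\mathcal F_L-\mathcal F_\infty=o(u+\Lambda)$ *and* $u\,\partial_u(\mathcal F_L-\mathcal F_\infty)=o(u+\Lambda)$;
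3. $\langle\nabla_b(\mathcal F_L-\mathcal F_\infty),\,b-b'\rangle\ge\frac\varepsilon4\Lambda-o(u)$.

*The inequality $\mathcal F_\infty\le\mathcal F_L$ does not require $u\le M$.*

**Sketch of proof.** Item 1 holds because $P$ would otherwise exceed the risk of the null predictor. Item 3 comes from the monotonicity of $Y$: the reaction can have the wrong sign only on queries with $\|bq\|<\|b'q\|$, where $Y$ is negligible. Item 2 says that the wall does not act on the value weight. This requires $Y$ to be steep, in the sense that $sY'\gg Y$. We prove steepness below $\beta_L$ by isolating one token, and treat larger scores by Gaussian isoperimetry. ∎

No bound on $\|b\|_{\rm op}$ is assumed. We therefore never need to control the spectrum of the trained matrix at the wall.

## 4 Training dynamics and the large-prompt threshold

Let $\tilde\theta=(\tilde A,\tilde v)$ be the gradient flow of linear attention constrained to $\{\|B\|\le\rho\}$, with the same initialization:
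$$
\dot{\tilde A}=-\nabla_A\mathcal R_\infty(\tilde\theta)-m(t)\,\Sigma\tilde A\Sigma,\qquad \dot{\tilde v}=-\partial_v\mathcal R_\infty(\tilde\theta),\qquad \|\tilde B\|\le\rho.\tag{2}
$$
The multiplier $m\ge0$ vanishes in the interior. A gradient flow of a smooth nonnegative function on a closed convex set has a unique global solution. Its velocity is almost everywhere the projection of the negative gradient on the tangent cone (Brezis, 1973).

Let $t_0$ be the first time at which $v_\infty=\kappa\min(\rho,d^{1/4})$, for a small constant $\kappa$ fixed in Lemma C.1. This is the time needed to leave the origin, and $t_0=O(\ln d/\sqrt d)$.

**Theorem 4.1 (Softmax as constrained linear attention).** *If $\ln L=O(\sqrt d)$, then*
$$
\sup_{t\ge0}\left(\frac{\|W_L(t)-\tilde W(t)\|}{\sqrt d}+\frac{|\mathcal R_L(\theta_L(t))-\mathcal R_\infty(\tilde\theta(t))|}{d}\right)\longrightarrow0 ,
$$
*and $\lim_{t\to\infty}\mathcal R_L(\theta_L(t))=o(d)$. If $\ln L\asymp\sqrt d$, then for every fixed $T$ we also have $\|\theta_L-\tilde\theta\|=o(d^{1/4})$ uniformly on $[0,t_0+T/\sqrt d]$.*

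These normalizations are the natural ones: the target $\Sigma^{-1}$ has norm of order $\sqrt d$, and the linear trajectory has size of order $d^{1/4}$.

**Sketch of proof.** Proposition 3.1 covers $[0,t_0]$. Afterwards, by Proposition 3.2, the softmax flow approximately satisfies the variational inequality that characterizes (2). When $\ln L\asymp\sqrt d$, we test each flow against the other and apply Grönwall's lemma. When $\ln L=o(\sqrt d)$, the two weights move on different time scales, and we show that both flows follow the path of Section 5. ∎

The constraint matters only if the linear trajectory reaches it. Let
$$
\beta_\star=\sup_{t\ge0}\|B_\infty(t)\|.
$$

**Theorem 4.2 (Threshold).** *We have $\beta_\star^2\asymp\sqrt d$, and $\beta_\star^2=\sqrt d$ if $\Sigma=I$. Fix $\varepsilon\in(0,\frac12]$.*

1. *If $\ln L\ge(1+\varepsilon)\beta_\star^2/2$, there are constants $c_1,c_2>0$ such that $\|\theta_L-\theta_\infty\|\le e^{-c_2\sqrt d}$ on $[0,c_1]$. At time $c_1$, both flows have risk at most $e^{-c_2\sqrt d}$.*
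2. *If $\ln L\le(1-\varepsilon)\beta_\star^2/2$, there is a time $t_\star$ such that*
$$
\inf_{t\ge0}\|\theta_L(t)-\theta_\infty(t_\star)\|\ge c\,d^{1/4}\qquad\text{and}\qquad\mathcal R_L(\theta_\infty(t_\star))\ge c\,d^{3/2}.
$$

Below the threshold, no change of time can match the two trajectories. Some weights visited by linear attention make the softmax layer worse than the null predictor by a factor of order at least $\sqrt d$.

For example, let $\Sigma=I$, $\Theta\propto I$ and $\ln L=c\sqrt d$ with $c<1/2$. The constrained flow reaches the sphere of radius $\rho\sim\sqrt{2\ln L}$ and stays there, while $v$ completes the descent alone. Training thus brings the softmax to the freezing point of the random energy model.

The threshold depends on how the scores are scaled. The usual factor $1/\sqrt d$ (Vaswani et al., 2017) changes the linear flow only by a rescaling, but it moves the whole trajectory inside the ball.

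**Proposition 4.3 (Scaled scores).** *Suppose that both layers use $U/\sqrt d$ in place of $U$, and that $L\ge d^{1+\varepsilon}$. Then the resulting flows satisfy $\|\theta_L-\theta_\infty\|\le d^{-c}\|\theta_\infty\|$ up to a time at which the linear risk is at most $d^{1-c}$.*

## 5 Below the threshold: the ridge path

For $\tau>0$, define $\lambda(\tau)\in(0,\infty)$ by
$$
\tau=\int_{\lambda(\tau)}^\infty\frac{\operatorname{tr}\big(\Sigma^2(\Sigma+lI)^{-3}\big)}{\operatorname{tr}\big(\Sigma^2(\Sigma+lI)^{-2}\big)}\,\frac{\mathrm dl}{l}.\tag{3}
$$
Set $W^{\rm ridge}(t)=\big(\Sigma+\lambda(\rho^2(t-t_0))I\big)^{-1}$ for $t>t_0$, and $W^{\rm ridge}(t)=0$ otherwise. A linear layer with this matrix computes population ridge regression with penalty $\lambda$.

**Theorem 5.1 (Ridge path).** *If $\ln L=o(\sqrt d)$, then*
$$
\sup_{t\ge0}\left(\frac{\|W_L(t)-W^{\rm ridge}(t)\|}{\sqrt d}+\frac{|\mathcal R_L(\theta_L(t))-\mathcal R_\infty(W^{\rm ridge}(t))|}{d}\right)\longrightarrow0 .
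$$

**Sketch of proof.** In rescaled variables, the attention matrix relaxes $d/\rho^4$ times faster than the value weight. It therefore minimizes the linear risk over the ball, and the Lagrange multiplier of that problem is the ridge penalty. As $v$ grows, the constraint on $W=vA$ loosens and the penalty decreases. ∎

**Remark 5.2.** For $\Sigma=I$ and $d\ll L\le d^3$, the learning curve is
$$
\mathcal R_L(\theta_L(t))=\frac d2\Big(\frac dL\Big)^{2t}+o(d)\qquad\text{uniformly in }t\ge0.
$$
For any $\Sigma$ and $L=d^k$ with $k>1$, softmax attention needs time $\Theta(1/\ln d)$ to halve its risk. Linear attention needs only $O(\ln d/\sqrt d)$. With anisotropic covariates, the two also visit different predictors. The linear flow leaves the origin with $W$ in the direction $\Sigma^2$, and the ridge path leaves it in the direction $I$.

**Corollary 5.3 (Linear prompt length suffices).** *For every $\varepsilon>0$ there is $C=C(\varepsilon,K)$ with the following property. If $d\ge C$, $L\ge Cd$, and $\Sigma,\Theta,\alpha$ are as in Assumption 2.1, then*
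$$
\lim_{t\to\infty}\mathcal R_L(\theta_L(t))\le\varepsilon\,\mathcal R_0 .
$$

*Proof.* Otherwise there is a sequence of counterexamples with $d\to\infty$ and $L/d\to\infty$. Along a subsequence, $\ln L/\sqrt d$ is bounded or tends to infinity. The first case contradicts Theorem 4.1, and the second contradicts Theorem 4.2(1). ∎

The order $d$ is optimal. With $L\le d/2$, half of the directions of $w$ are unobserved, and every estimator has risk of order at least $d$.

## 6 Conclusion

In high dimension, a finite prompt acts on softmax attention as a bound on the size of its scores. The linear dynamics are recovered when this bound is never reached. Otherwise the layer still learns, but along different dynamics.

Our results concern population gradient flow, noiseless labels and bounded condition numbers. Theorems 4.1 and 5.1 give no rate in $d$. We have not analyzed separate key, query and output matrices. Their balance conditions differ, and Proposition 4.3 shows that such changes can move the threshold.

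---

# Appendix

## A Auxiliary lemmas

For $0\le\beta\le\beta_L$, define
$$
\mathcal I(\beta)=\begin{cases}\ln L-\beta^2&\text{if }\beta^2\le\frac23\ln L,\\[2pt] \frac12\big(\frac{\ln L}\beta-\frac\beta2\big)^2&\text{otherwise.}\end{cases}
$$
This function is decreasing, and (1) is the solution of $\mathcal I(\rho)=\ln d$.

**Lemma A.1.** *With absolute constants, for $L$ large enough and $s=\beta^2$:*

- *(a) $Y$ is nondecreasing, $1/L\le Y\le1$, $\;Y'+|\chi|+|\chi'|\le CY$, and $\beta(1-Y(s))\le\beta_L$.*
- *(b) $Y(s)\ge c\,e^{-\mathcal I(\beta)}/\beta$ for $1\le\beta\le\beta_L$.*
- *(c) $Y(s)\le Ce^{-\mathcal I(\beta)}$ and $Y'(s)\ge c\,Y(s)/\beta$ for $C_0\le\beta\le\beta_L-C_0$.*

*Proof.* Write the scores as $\ell_k=\beta\xi_k$, with $\xi_k$ standard Gaussian.

**(a)** Let $Z(\beta)=\sum_ke^{\beta\xi_k}$. Since $\ln Z$ is convex, $N_2=Z(2\beta)/Z(\beta)^2\in[1/L,1]$ is nondecreasing in $\beta$.

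For derivatives we use the heat equation $\frac{\mathrm d}{\mathrm ds}\mathbb E\phi(\ell)=\frac12\mathbb E\Delta\phi(\ell)$. A monomial $\phi=p_{k_1}\cdots p_{k_n}$ satisfies $\|\nabla\ln\phi\|\le2n$ and $|\Delta\ln\phi|\le n$. Hence $|\Delta\phi|\le(4n^2+n)\phi$. Since $N_3,N_2^2\le N_2$, the bounds on $Y',\chi,\chi'$ follow. From $\partial_jp_k=p_k(\delta_{jk}-p_j)$ and $N_2^2\ge N_4$, we also get
$$
Y'=\mathbb E[N_2-4N_3+3N_2^2]\ge L\,\mathbb E\big[p_1^2(1-p_1)(1-3p_1)\big].\tag{4}
$$
Finally, Gaussian integration by parts gives $\beta(1-Y)=\mathbb E\sum_kp_k\xi_k\le\mathbb E\max_k\xi_k\le\beta_L$.

**Isolating one token.** Let $\sigma$ be the logistic function and $G=\ln\sum_{k\ge2}e^{\ell_k}$, so that $p_1=\sigma(\ell_1-G)$. Let $f(x)=\mathbb E\sigma'(x-\ell_1)$. This is an even log-concave probability density. Moreover $f''/f\ge(\ln f)''\ge-1/s$, because $f(x)e^{x^2/2s}$ is a Laplace transform. The identity $\sigma(x)^2=e^x\sigma'(x)$ gives
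$$
g(z):=\mathbb E\,\sigma(\ell_1-z)^2=e^{s/2-z}f(z-s),\qquad Y=L\,\mathbb E\,g(G).
$$
Note that $g\le1$ and $-2\le(\ln g)'\le0$.

Put $x_0=\ln L-s/2\ge0$ and $z_0=x_0+s$, so that $Lg(z_0)=f(x_0)$. Exponential tilting with $\vartheta=\min(1,x_0/s)$ gives
$$
f(x_0)=e^{-\mathcal I(\beta)}\,\mathbb E\big[\sigma'(H)e^{\vartheta H}\big],\qquad H\sim\mathcal N(x_0-\vartheta s,\,s).
$$
The expectation is at most $1$. If $\vartheta=1$, it is at least $\frac14\mathbb P(H\ge0)\ge\frac18$. Otherwise $H$ is centered, and it is at least $c\,\mathbb P(0\le H\le1)\ge c/\beta$.

**(b)** Markov's inequality gives $\mathbb P(G\le z_0+\ln2)\ge\frac12$. Hence $Y\ge f(x_0)/8$.

**(c)** For $z\ge s$ we have $\mathbb E\sigma(\ell_1-z)=e^{s/2-z}\,\mathbb E\sigma(z-s-\ell_1)\ge\frac12e^{s/2-z}$. Using $e^{-x}\le1/(1+x)$,
$$
\mathbb P(G\le z)\le e\,\mathbb E\exp(-e^{G-z})\le e\,\big(1-\mathbb E\sigma(\ell_1-z)\big)^{L-1}.
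$$
Therefore
$$
\mathbb P(G\le z_0-t)\le\exp(1-e^t/4)\qquad\text{for }0\le t\le x_0.\tag{5}
$$
We have $f(0)\ge c/\beta$ and $f(x)\le1/(2x)$ for $x>0$. Thus $f(C_1\beta)\le f(0)/e$ for an absolute constant $C_1$. By log-concavity, $-f'/f\ge1/(C_1\beta)$ on $[C_1\beta,\infty)$.

Take $C_0=2C_1+2$. Then $x_0-C_1\beta\ge\beta_L$. By (5), the event $\Omega=\{G\le s+C_1\beta\}$ has probability at most $L^{-4}$. Its contribution to $Y$ is at most $L^{-3}\le Y/L^2$. By (5) again, the contribution of $\Omega^c$ is at most
$$
f(x_0)\,\mathbb E\big[e^{2(z_0-G)_+};\,G\ge s\big]\le Cf(x_0).
$$
This proves the upper bound.

Finally, (4) reads $Y'\ge\frac L2\mathbb E(g''+g')(G)$. On $\Omega^c$,
$$
\frac{g''+g'}{g}(G)=\frac{f''-f'}{f}(G-s)\ge\frac1{C_1\beta}-\frac1{\beta^2}\ge\frac1{2C_1\beta}.
$$
On $\Omega$ we use $|g''+g'|\le4$. This gives $Y'\ge\frac{1-L^{-2}}{4C_1\beta}Y-2L^{-2}Y\ge cY/\beta$. ∎

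**Lemma A.2.** *Fix $\varepsilon\in(0,\frac12]$. Then $d\,Y((1-\varepsilon)^2\rho^2)\le Ce^{-\varepsilon^2\rho^2/2}$. If $\ln L=O(\sqrt d)$, then $d\,Y(\beta^2)/\beta^2\to\infty$ uniformly over $(1+\varepsilon)\rho\le\beta\le4\beta_L$.*

*Proof.* Differentiation gives $-\mathcal I'(r)\ge\min(r,\beta_L-r)$. Hence $\mathcal I((1-\varepsilon)\beta)\ge\mathcal I(\beta)+\varepsilon^2\beta^2/2$ for $\beta\le\beta_L$. The first claim follows from Lemma A.1(c).

If $(1+\varepsilon)\rho\le\beta\le\beta_L$, the same inequality gives $\mathcal I(\beta)\le\ln d-\varepsilon^2\beta^2/8$, and Lemma A.1(b) concludes. If $\beta\ge\beta_L$, then $Y(\beta^2)\ge c/\beta_L$, and $d/\beta_L^3\to\infty$. ∎

Let $\bar\Phi$ denote the standard Gaussian tail function.

**Lemma A.3.** *Let $s=\|Bq\|^2$ with $B\ne0$, and let $\pi$ be its density.*

- *(a) For $\varepsilon\in(0,1)$, $\mathbb P(s\ge(1-\varepsilon)\|B\|^2)\ge\varepsilon^2/3$.*
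- *(b) (Landau and Shepp, 1970.) Suppose $\mathbb P(s>r)=\bar\Phi(z)$ with $z>0$. Then $\mathbb P(s>t^2r)\le e^{-(t^2-1)z^2/2}\,\mathbb P(s>r)$ for $t\ge1$, and $2r\pi(r)\ge z^2\,\mathbb P(s>r)$.*

*Proof.* Item (a) is the Paley–Zygmund inequality, since $\mathbb Es^2\le3(\mathbb Es)^2$.

For (b), the convex set $\mathcal C=\{q:s\le r\}$ contains the centered ball of radius $z$. Otherwise it would lie in a half-space of smaller measure. Thus $t\mathcal C$ contains the $(t-1)z$-neighborhood of $\mathcal C$, and Gaussian isoperimetry gives $\mathbb P(s>t^2r)\le\bar\Phi(tz)$. Since $\bar\Phi(x)e^{x^2/2}$ is decreasing, the first bound follows. Differentiating it at $t=1$ gives the second. ∎

## B Proofs of Sections 2 and 3

### B.1 Proof of Lemma 2.2 and first consequences

Write $x_k=\Sigma^{1/2}g_k$, $x_{\rm q}=\Sigma^{1/2}q$, $h=Bq$ and $\hat g=\sum_kp_kg_k$. The scores are $g_k^\top h$. Differentiating with respect to the scores,
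$$
\sum_k\partial_kp_k=1-N_2,\qquad\sum_{j,k}\partial_j\partial_k(p_jp_k)=1-N_2-6N_3+6N_2^2 .
$$
Gaussian integration by parts then gives
$$
\mathbb E[\hat g\mid q]=(1-Y(s))h,\qquad\mathbb E[\hat g\hat g^\top\mid q]=Y(s)I+(1+\chi(s))hh^\top.
$$
Substituting in $\mathcal R_L=\frac12\mathbb E\|\Sigma^{1/2}(v\hat g-q)\|^2$ proves the lemma. ∎

From now on, $\beta=\|Bq\|$ is random. Lemma A.1(a) gives, for any matrix $H$,
$$
|\partial_vS|\le C\,\mathbb E\big[Y\beta(\|q\|+|v|\beta)\big],\qquad|\langle\nabla_BS,H\rangle|\le C|v|\,\mathbb E\big[Y(1+\beta^2)(\|q\|+|v|\beta)\|Hq\|\big].\tag{6}
$$
Also, $|S|$ is at most $|v|$ times the first bound.

Next, write $\mathcal R_L=\mathcal R_0-vD+\frac12v^2Q$, with $D=\mathbb E[(1-Y)q^\top\Sigma h]$ and $Q=\mathbb E\,\hat g^\top\Sigma\hat g$. Lemma A.1(a) gives $|D|\le K\sqrt d\,\beta_L$. Given $q$ and the scores, the component of $\hat g$ orthogonal to $h$ is Gaussian with variance $N_2$ per coordinate. Hence $Q\ge(d-1)\bar Y/K$. The triangle inequality in $L^2$ gives $|v|\sqrt Q\le\sqrt{2\mathcal R_L}+\sqrt{2\mathcal R_0}$. Therefore
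$$
\mathcal R_0-\mathcal R_L+c\,v^2d\,\bar Y\le C|v|\sqrt d\,\beta_L,\qquad v^2\bar Y\le C(1+\mathcal R_L/d).\tag{7}
$$

### B.2 Proof of Proposition 3.1

Gaussian concentration gives $\mathbb P(\beta>(1-\varepsilon/2)\rho)\le\exp(-\varepsilon^2\rho^2\ln^2d/8)$. With Lemma A.2, this yields $(\mathbb E\,Y(s)^2)^{1/2}\le e^{-2c\rho^2}/d$.

We have $\partial_vP=v\bar Y\operatorname{tr}\Sigma$ and $|\langle\nabla_BP,H\rangle|\le Cv^2d\,\mathbb E[Y\beta\|Hq\|]$. Apply Hölder's inequality to these expressions, to (6), and to $\mathbb E[sY]$. For fixed $p$, the $L^p$ norms of $\beta$, $\|q\|$ and $\|Hq\|$ are at most $C\|B\|$, $C\sqrt d$ and $C\|H\|$. The resulting powers of $\rho$ are absorbed by one factor $e^{-c\rho^2}$. ∎

### B.3 Proof of Proposition 3.2

We may assume $B\ne0$, by continuity of the bounds below. Since $\mathcal R_L\le\mathcal R_0$, $v\ge\rho/M$ and $\beta_L^2=O(\sqrt d)$, (7) gives
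$$
v^2\bar Y\le C,\qquad\beta_L\bar Y\le\frac{C\beta_L^2}{v\sqrt d}\le\frac C\rho\to0.\tag{8}
$$

**Item 1.** We have $Y(4\beta_L^2)\ge\frac12$ and $\bar Y\to0$. Lemma A.3(a) then forces $\|B\|\le4\beta_L$. Fix $\delta>0$. If $\|B\|\ge(1+\delta)\rho$, Lemmas A.3(a) and A.2 give $d\bar Y/\|B\|^2\to\infty$. In that case $\|ub\|^2=v^2\|B\|^2/d=o(1)$ by (8). Otherwise $\|ub\|\le u+\delta M$. Since $\delta$ is arbitrary, item 1 follows.

**Control of $S$.** Let $N=\max(1,\beta/\beta_L,\|q\|/\sqrt d)$. We claim that $\mathbb E[YN^k]\le C_k\bar Y$ for every $k$. Indeed, $\mathbb P(\beta>2\beta_L)\le2\bar Y\to0$, so Lemma A.3(b) gives $\mathbb E[(\beta/\beta_L)^k;\,\beta>2\beta_L]\le C_k\bar Y$. Also, $\mathbb E[\|q\|^k;\,\|q\|>2\sqrt d]\le e^{-cd}\le1/L\le\bar Y$.

Since $P\asymp v^2d\,\bar Y$, (6) now gives
$$
|S|+|v\partial_vS|\le C\bar Y\,(v\sqrt d\,\beta_L+v^2\beta_L^2)=o(P).\tag{9}
$$
In particular $\mathcal R_L\ge\mathcal R_\infty$, and this did not use $u\le M$.

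Let $B'=\rho b'$. Then $\|(B-B')q\|\le C\beta_LN$, so
$$
|\langle\nabla_BS,B-B'\rangle|\le CP\Big(\frac{\beta_L^3}{v\sqrt d}+\frac{\beta_L^4}d\Big)\le CP.\tag{10}
$$
For the last step, $v\ge c\beta_L$ if $L\ge d^3$, and $\beta_L^2\le6\ln d$ otherwise.

**Control of $P$.** Let $Y_1=Y((\beta_L-C_0)^2)$. Since $\mathcal I(\beta_L-C_0)\le C$, Lemma A.1(b) gives $Y_1\ge c/\beta_L$. Consider the three ranges $\beta\le\rho/2$, $\;\rho/2\le\beta\le\beta_L-C_0$ and $\beta\ge\beta_L-C_0$. Using Lemma A.1(c) in the second, we get
$$
Y(s)\le Y(\rho^2/4)+\frac C\rho\,sY'(s)+2\big(Y(s)-Y_1/2\big)_+ .
$$
Choose $s_1$ with $Y(s_1)=Y_1/2$. By (8), $\mathbb P(s>s_1)\le2\bar Y/Y_1\to0$. Lemma A.3(b) then gives $\mathbb P(s>r)=o(1)\,r\pi(r)$ uniformly over $r\ge s_1$. Hence
$$
\mathbb E\big(Y(s)-Y_1/2\big)_+=\int_{s_1}^\infty Y'(r)\,\mathbb P(s>r)\,\mathrm dr=o(1)\,\mathbb E[sY'(s)].
$$
Moreover, Lemma A.2 gives $v^2Y(\rho^2/4)\le v^2/d=u^2/\rho^2=o(u)$. Thus
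$$
P/d=o(u+\Lambda).\tag{11}
$$
Since $v\partial_vP=2P$, item 2 follows from (9) and (11).

**Item 3.** Let $B''=B'/(1-\varepsilon/2)$ and $\beta''=\|B''q\|$. Since $Y'\ge0$,
$$
\langle\nabla_BP,B-B'\rangle=v^2\operatorname{tr}\Sigma\;\mathbb E\big[Y'(s)\langle Bq,(B-B')q\rangle\big]\ge v^2\operatorname{tr}\Sigma\;\mathbb E\Big[Y'(s)\Big(\frac\varepsilon2s-\beta(\beta''-\beta)_+\Big)\Big].
$$
On $\{\beta\le\beta''\}$ we have $Y'(s)\le CY(\beta''^2)$. Proposition 3.1 applies to $B''$, with $\varepsilon/2$. The negative term is therefore at most
$$
Cv^2d\,\mathbb E[\beta''^2Y(\beta''^2)]\le Cv^2=o(ud).
$$
Dividing by $d$ and using (10) and (11) gives item 3. ∎

## C Proofs of Sections 4 and 5

### C.1 The linear flow

Let $\omega=\|\Sigma^2\|\asymp\sqrt d$, $E=\Sigma^2/\omega$ and $x=\langle A_\infty,E\rangle$. The balance identity and the gradient inequality used below follow Zhang et al. (2024).

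**Lemma C.1.** *There is a constant $\kappa\in(0,1/(2K)]$ such that the following hold.*

- *(a) At all times, $v_\infty=\|A_\infty\|\le Cd^{1/4}$ and $\|A_\infty\|_{\rm op}\le Cd^{-1/4}$.*
- *(b) Let $1\le r\le\kappa d^{1/4}$, and let $t(r)$ be the first time at which $v_\infty=r$. Then $t(r)\le C\ln d/\sqrt d$ and $\int_0^{t(r)}v_\infty\le Cr/\sqrt d$. At that time, $x\ge r/2$ and $\mathcal R_\infty\le\mathcal R_0-\omega r^2/4$.*
- *(c) For $t\ge t_1:=t(\kappa d^{1/4})$, we have $\mathcal R_\infty(\theta_\infty(t))\le Cd\,e^{-c\sqrt d\,(t-t_1)}$.*
- *(d) Let $\dot\theta=-\nabla\mathcal R_\infty(\theta)+e$ with $\theta(0)=\theta_\infty(0)$. As long as $\|\theta-\theta_\infty\|\le v_\infty$ and $\|e\|\le\zeta v_\infty$,*
$$
\|\theta(t)-\theta_\infty(t)\|\le2\zeta t\,v_\infty(t)\exp\Big(C\int_0^tv_\infty^2\Big).
$$

*Proof.* We drop the index $\infty$. In an eigenbasis of $\Sigma$, with eigenvalues $\gamma_i$,
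$$
\dot A_{ij}=v\gamma_i^2\delta_{ij}-v^2\gamma_i^2\gamma_jA_{ij},\qquad\dot v=\omega x-v\|B\|_\Sigma^2.\tag{12}
$$
The quantity $v^2-\|A\|^2$ is conserved and the origin is an equilibrium, so $v=\|A\|>0$. Diagonal entries of $A$ stay nonnegative, and off-diagonal entries shrink. Thus $0\le x\le v$ and $\dot v\le\omega v-cv^3$, which gives $v\le Cd^{1/4}$.

Let $n=v+x\in[v,2v]$. Then
$$
\dot n=\omega n+O(v^3),\qquad\tfrac{\mathrm d}{\mathrm dt}(v-x)=-\omega(v-x)+O(v^3).\tag{13}
$$
For $\kappa$ small, $\dot n\ge\omega n/2$ until $t(r)$. This gives the first two bounds in (b). At $t(r)$ we have $v-x\le\alpha+Cr^3/\omega\le r/2$. Then $\mathcal R_0-\mathcal R_\infty=\omega vx-O(v^4)\ge\omega r^2/4$, which completes (b).

Since $\mathcal R_0-\mathcal R_\infty\le\omega v^2$ and the risk decreases, $v\ge\kappa d^{1/4}/2$ after $t_1$. The inequality $\|\nabla_A\mathcal R_\infty\|^2\ge cv^2\mathcal R_\infty$ then gives (c).

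Until $t_1$, we have $A_{ii}\le\alpha+K^2\int v\le Cd^{-1/4}$. After $t_1$, $A_{ii}$ decreases whenever it exceeds $K/v$. The off-diagonal part has norm at most $\alpha$. This completes (a).

For (d), let $\Delta=\|\theta-\theta_\infty\|$. On the segment between the two points, the Hessian of $\mathcal R_\infty$ has operator norm at most $\omega+Cv^2$. Hence $\dot\Delta\le(\omega+Cv^2)\Delta+\zeta v$. By (13), $\frac{\mathrm d}{\mathrm dt}(\Delta/n)\le Cv^2\Delta/n+\zeta$, and Grönwall's lemma concludes. ∎

### C.2 Proof of Theorem 4.2

Lemma C.1(a,b) gives $\beta_\star\asymp d^{1/4}$. If $\Sigma=I$, then $\|B_\infty\|=v_\infty$ and $\dot v_\infty\le v_\infty(\sqrt d-v_\infty^2)$. Also $v_\infty^2=\|W_\infty\|\to\sqrt d$ by Lemma C.1(c). Hence $\beta_\star^2=\sqrt d$.

**Above the threshold.** We have $\rho\ge\beta_L-\sqrt{2\ln d}\ge(1+\varepsilon/3)\beta_\star$. As long as $\|\theta_L-\theta_\infty\|\le\min(v_\infty,d^{-1/4})$, Proposition 3.1 applies at $\theta_L$. Lemma C.1(d) then holds with $\zeta=e^{-c\sqrt d}$, and gives
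$$
\|\theta_L-\theta_\infty\|\le2t\,v_\infty\,e^{-c\sqrt d+Ct\sqrt d}.
$$
For a small constant $c_1$, the standing condition therefore persists on $[0,c_1]$. The risk bounds follow from Lemma C.1(c) and Proposition 3.1.

**Below the threshold.** Choose $t_\star$ with $\|B_\infty(t_\star)\|\ge(1-\varepsilon/8)\beta_\star$. For $c$ small, every $\theta$ within distance $cd^{1/4}$ of $\theta_\infty(t_\star)$ satisfies $v\ge cd^{1/4}$ and $\|B\|\ge(1+\varepsilon/4)\beta_L$. Lemmas A.3(a) and A.1(a) give $\bar Y\ge c'$ at such points. By (7), their risk $\mathcal R_L$ is at least $c''d^{3/2}$. The softmax flow never visits them, because its risk decreases from an initial value $O(d)$. ∎

### C.3 Proof of Proposition 4.3

Set $\hat\theta(t)=d^{-1/4}\theta(\sqrt d\,t)$. The softmax flow becomes the gradient flow of $\mathcal R_L(d^{-1/4}\hat A,d^{1/4}\hat v)$. The linear flow becomes that of $\mathcal R_\infty(\hat A,\hat v)$, to which Lemma C.1 applies with $K+1$ in place of $K$.

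As long as $\|\hat\theta_L-\hat\theta_\infty\|\le\hat v_\infty/\ln^2d$, the score matrix $d^{-1/4}\hat B_L$ has norm $O(1)$ and operator norm at most $1/\ln d$. By Proposition 3.1 and the chain rule, Lemma C.1(d) holds with $\zeta=C\sqrt d\,e^{-c\rho^2}$. Since $\rho^2\ge\min(\varepsilon,2)\ln d$, we have $\zeta\le d^{1/2-c'}$.

Up to time $t_1+c''\ln d/\sqrt d$, the relative error is then at most $Cd^{-c'+Cc''}\ln d$. This is a negative power of $d$ for $c''$ small, so the standing condition persists. Lemma C.1(c) bounds the linear risk at that time. ∎

### C.4 Proofs of Theorems 4.1 and 5.1

Let $r_0=\kappa\min(\rho,d^{1/4})\asymp\rho$, so that $t_0=t(r_0)$. Let $\eta=\rho^4/d=O(1)$. By passing to subsequences, it suffices to treat two cases: $\eta\asymp1$, which means $\ln L\asymp\sqrt d$, and $\eta\to0$, which means $\ln L=o(\sqrt d)$.

**Leaving the origin.** On $[0,t_0]$ we have $\|B_\infty\|\le\rho/2$, so $\tilde\theta=\theta_\infty$. As long as $\|\theta_L-\theta_\infty\|\le\min(v_\infty,d^{-1/4})$, Proposition 3.1 allows us to use Lemma C.1(d) with $\zeta=C\rho e^{-c\rho^2}$. Since $\int_0^{t_0}v_\infty^2\le C$, we get $\|\theta_L-\theta_\infty\|\le C\zeta t_0v_\infty$, and the condition persists.

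This proves the approximation claims of both theorems on $[0,t_0]$. For Theorem 5.1, note that $\|W_L\|\le Cr_0^2=o(\sqrt d)$ there. At time $t_0$, both $\theta_L$ and $\tilde\theta$ equal $\theta_\infty(t_0)+o(r_0)$, and both have risk at most $\mathcal R_0-\omega r_0^2/5$.

**Inequalities shared by the two flows.** From now on, dots denote derivatives in $\tau=\rho^2(t-t_0)\ge0$. The softmax flow reads $\eta\dot a=-\nabla_a\mathcal F_L$ and $\dot u=-\partial_u\mathcal F_L$. Let $\mathcal E(\tau)$ be its risk divided by $d$. Then
$$
\dot{\mathcal E}=-\eta\|\dot a\|^2-\dot u^2,\qquad\int_0^\infty\big(\eta\|\dot a\|^2+\dot u^2\big)\,\mathrm d\tau\le C.\tag{14}
$$
At admissible states, and for test matrices $b'=\Sigma^{1/2}a'\Sigma^{1/2}$, Proposition 3.2 gives
$$
\|ub\|\le u+o(1),\qquad0\le\mathcal E-\mathcal F_\infty=o(u+\Lambda),\qquad u\dot u=-u\,\partial_u\mathcal F_\infty+o(u+\Lambda),\tag{15}
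$$
$$
\eta\langle\dot a,a-a'\rangle+\langle\nabla_b\mathcal F_\infty,b-b'\rangle+\tfrac\varepsilon4\Lambda\le o(u).\tag{16}
$$
The constrained flow satisfies (14)–(16) almost everywhere, with $\mathcal E=\mathcal F_\infty$, $\Lambda=0$ and no error terms. For that flow, (16) holds whenever $\|b'\|\le1$.

Both flows satisfy $\mathcal R_0-d\,\mathcal E\le C|v|\sqrt d\,\beta_L$, by (7) or by the constraint. Hence $v$ stays positive, and
$$
\mathcal E\le\mathcal R_0/d-c\quad\Longrightarrow\quad v\ge c'\sqrt d/\beta_L\ge c''\rho\quad\Longrightarrow\quad\mathcal F_\infty\le\mathcal E.\tag{17}
$$
Distances between the matrices $W/\sqrt d$ are comparable to distances between the matrices $ub$. We also use the following elementary fact.

> **(M)** If nonincreasing functions approach an equicontinuous family in $L^1$ on an interval, they approach it uniformly on compact subsets of its interior.

#### The case $\eta\asymp1$

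Here $\rho\sim\beta_L$ and $\omega r_0^2\asymp d$. By (17) and (14), both flows satisfy $c\le u\le C(1+\sqrt\tau)$. Fix $T$. On $[0,T]$, the softmax flow is admissible and $\|b\|\le1+o(1)$.

The multiplier in (2) only adds a damping term $-m\gamma_i\gamma_j\tilde A_{ij}$ to (12). Hence $\|\tilde A\|_{\rm op}\le\alpha+K^2\int\tilde v\,\mathrm dt\le C_Td^{-1/4}$. It follows that $(1-\varepsilon)\tilde b$ is a test matrix. Set
$$
\mathcal D=\tfrac\eta2\|a-(1-\varepsilon)\tilde a\|^2+\tfrac12(u-\tilde u)^2 .
$$
Apply (16) to the softmax flow with $b'=(1-\varepsilon)\tilde b$, and to the constrained flow with $b'=b/\max(1,\|b\|)$. The velocity of the constrained flow is bounded on $[0,T]$. The term $o(\Lambda)$ from (15) is absorbed by $\frac\varepsilon4\Lambda$. With constants independent of $\varepsilon$, we obtain
$$
\dot{\mathcal D}\le-\big\langle\nabla\mathcal F_\infty(b,u)-\nabla\mathcal F_\infty(\tilde b,\tilde u),\,(b-\tilde b,u-\tilde u)\big\rangle+C_T\varepsilon+o(1)\le C_T(\mathcal D+\varepsilon)+o(1).
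$$
Since $\mathcal D(0)\le C\varepsilon^2+o(1)$ and $\varepsilon$ is arbitrary, Grönwall's lemma gives $\|a-\tilde a\|+|u-\tilde u|\to0$ uniformly on $[0,T]$.

Taking $b'=0$ in (16) and using (14) gives $\int_0^T\Lambda\le C_T$. By (15), the difference of the two normalized risks tends to zero in $L^1[0,T]$. It also tends to zero at $\tau=0$. By (M) and monotonicity, it tends to zero uniformly on bounded intervals.

It remains to treat large $\tau$. For the constrained flow, (16) with $b'=J$ gives
$$
2\mathcal F_\infty=(\tilde u-1)\langle\tilde u\tilde b-J,\tilde b\rangle_\Sigma+\langle\tilde u\tilde b-J,\tilde b-J\rangle_\Sigma\le C(1+\sqrt\tau)\big(|\dot{\tilde u}|+\|\dot{\tilde a}\|\big).
$$
By (14), $\int_0^\infty\mathcal F_\infty^2\,\frac{\mathrm d\tau}{1+\tau}\le C$. Monotonicity then gives $\mathcal F_\infty^2\le C/\ln(1+T)$ at time $T$.

Thus, for $T$ large, both normalized risks are small at all times $\tau\ge T$. By (17), both matrices $ub$ then stay close to $J$. Letting $d\to\infty$ and then $T\to\infty$ proves Theorem 4.1 in this case.

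#### The case $\eta\to0$

The argument uses only (14)–(17) and the state at $t_0$. It therefore applies to both flows. Showing that each follows the ridge path proves Theorem 5.1 and the rest of Theorem 4.1.

**Step 1: the limiting path.** For $u\ge0$, let $X(u)$ minimize $\frac12\|X-J\|_\Sigma^2$ over $\|X\|\le u$, and let $\mathcal G(u)$ be the minimum. Then
$$
X(u)=\Sigma(\Sigma+\lambda_uI)^{-1}J,
$$
where $\|X(u)\|=u$ for $u\le1$, and $\lambda_u=0$ for $u\ge1$.

The eigenvalues of $X(u)$ are nondecreasing in $u$ and lie within a factor $K^2$ of each other. Hence
$$
\|X(u)-X(u')\|^2\le|u^2-u'^2|,\qquad\|X(u)\|_{\rm op}\le K^2u/\sqrt d.
$$
The function $\psi(u)=u\lambda_u$ extends continuously to $u=0$. It is nonincreasing, and lies between $(1-u)_+/K$ and $K(1-u)_+$.

Let $\bar u$ solve $\dot{\bar u}=\psi(\bar u)$ with $\bar u(0)=0$. Then $1-e^{-\tau/K}\le\bar u\le1-e^{-K\tau}$. Separating variables shows that $\lambda_{\bar u(\tau)}$ is the function $\lambda(\tau)$ of (3). We must prove that $ub-X(\bar u)$ and $\mathcal E-\mathcal G(\bar u)$ tend to zero uniformly in $\tau\ge0$.

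**Step 2: $u$ reaches any small level $\delta$ by time $C\delta$.** Initially $u=o(1)$. Let $a^\circ=r_0E/(2\rho)$. The corresponding $b^\circ$ is a test matrix with $\varepsilon=\frac12$, and $\langle J,b^\circ\rangle_\Sigma\ge c$. Consider
$$
\phi=u^2-\eta\|a-a^\circ\|^2=\frac{\rho^2}d\Big(v^2-\|A\|^2+r_0\langle A,E\rangle-\frac{r_0^2}4\Big).
$$
By Lemma C.1(b), $\phi(0)\ge\rho^2r_0^2/(5d)$. Since $u^2\ge\phi$, the state is admissible as long as $\phi\ge\phi(0)/2$ and $u\le\delta$.

During that time, combine (15), (16) and the identity $u\,\partial_u\mathcal F_\infty=\langle\nabla_b\mathcal F_\infty,b\rangle$. For $\delta$ small,
$$
\tfrac12\dot\phi\ge-\langle\nabla_b\mathcal F_\infty,b^\circ\rangle+\tfrac18\Lambda-o(u+\Lambda)\ge u\langle J-ub,b^\circ\rangle_\Sigma-o(u)\ge cu\ge c\sqrt\phi .
$$
Thus $\phi$ increases and $u\ge\sqrt\phi\ge c\tau$. The first time $\tau_\delta$ at which $u=\delta$ is therefore at most $C\delta$, with $C$ independent of $\delta$.

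**Step 3: the attention matrix is at equilibrium.** Fix $T$. We work on $[\tau_\delta,T]$, stopped if $u$ leaves $[\delta/2,2]$. The state is admissible there, and $\|b\|\le1+o(1)$. By strong convexity,
$$
\mathcal F_\infty(b,u)-\mathcal G(u)\ge c\|ub-X(u)\|^2-o(1).\tag{18}
$$
Apply (16) with $b'=(1-\varepsilon)X(u)/u$, and use the convexity of $\mathcal F_\infty$ in $b$. With $C$ independent of $\varepsilon$,
$$
\mathcal F_\infty(b,u)-\mathcal G(u)+\tfrac\varepsilon4\Lambda\le C\varepsilon+C\eta\|\dot a\|+o(1).
$$
By (14), $\int\eta\|\dot a\|\le C\sqrt{\eta T}\to0$. Taking $\varepsilon=\frac12$ gives $\int\Lambda=O(1)$. Letting $\varepsilon\to0$ after $d\to\infty$, and using (18) and (15), gives
$$
\int\big(\|ub-X(u)\|+|\mathcal E-\mathcal G(u)|\big)\,\mathrm d\tau\to0.\tag{19}
$$

**Step 4: the value weight.** Since $\Sigma(J-X(u))=\lambda_uX(u)$, we have $\langle J-X(u),X(u)/u\rangle_\Sigma=\psi(u)$. Also $-\partial_u\mathcal F_\infty=\langle J-ub,b\rangle_\Sigma$. Hence (15) and (19) give
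$$
\dot u=\psi(u)+e,\qquad\int|e|\,\mathrm d\tau\to0.
$$
Because $\psi$ is nonincreasing, $u$ stays within $\int|e|$ of the exact solution started from $\delta$ at time $\tau_\delta$. That solution lies in $[\delta,1]$, so the stopping never occurs. It also stays within $|\delta-\bar u(\tau_\delta)|\le C\delta$ of $\bar u$. Before $\tau_\delta$, both $u$ and $\bar u$ are at most $C\delta$. Since $\delta$ is arbitrary, $u-\bar u\to0$ uniformly on $[0,T]$.

**Step 5: uniformity in time.** By (19) and (M), $\mathcal E-\mathcal G(\bar u)\to0$ uniformly on compact subsets of $(0,\infty)$. The function $\mathcal E$ is nonincreasing and lies in $[0,\mathcal G(0)]$. Moreover, $\mathcal G(\bar u)$ tends to $\mathcal G(0)$ as $\tau\to0$ and to $0$ as $\tau\to\infty$, uniformly in $d$. The convergence is therefore uniform on $[0,\infty)$. In particular, the limiting risk is $o(d)$.

For the matrices, fix $0<\tau_1<T$.

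- On $[0,\tau_1]$, (15) gives $\|ub\|+\|X(\bar u)\|\le C\tau_1+o(1)$.
- On $[\tau_1,T]$, (18) and $\mathcal F_\infty\le\mathcal E$ give $ub-X(\bar u)\to0$ uniformly.
- On $[T,\infty)$, (17) shows that $ub$ and $X(\bar u)$ are both within $Ce^{-T/K}+o(1)$ of $J$.

Letting $d\to\infty$, then $\tau_1\to0$ and $T\to\infty$, completes the proof. ∎
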